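# Nearly Instance-Optimal Loss-Guided Generation for Lipschitz Losses from Accurate Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse fine-tuning needs inputs on which a pretrained model performs badly. A recent approach generates them by guiding a diffusion model for the data law $p$ toward $q\propto(\ell^\gamma+c)\,p$, where $\ell$ is the pretrained loss. The usual guidance rule is biased, while rejection sampling is slow when high losses are rare. We determine the cost of sampling $q$ on every instance, for fixed $\gamma$, up to a factor polynomial in the dimension and in logarithms of the parameters. We assume that $\ell$ is a bounded black box with a Lipschitz square root, that $p$ is a slightly smoothed law with a finite second moment, and that the score network has sufficiently small inverse-polynomial $L^2$ error. The cost of $n$ samples is then $n+S$, where $S$ measures how well $p$ can be vector-quantized. A training-free algorithm attains this cost. No sampler that is correct for all such losses does better on any single one, even if it knows $p$ completely. The algorithm repeatedly subtracts a kernel density estimate from the model's density and runs the reverse diffusion on what remains. It also yields one training distribution that preserves the Conditional Value-at-Risk (CVaR) of all bounded Lipschitz losses and replaces the factor $1/(1-\beta)$ by a covering number. That covering number is necessary, up to a change of its radius.

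## 1 Introduction

Models deployed in safety-critical systems are judged by their worst outcomes. CVaR at confidence level $\beta$ measures these by averaging the worst $1-\beta$ fraction of losses. It is expensive to optimize because only that fraction of the data is informative.

Kim et al. (2025a) proposed RAMIS, which generates the informative inputs. Given a score-based model for $p$ and a pretrained task model $\theta_0$, it targets

$$q(x)=\frac{\varphi(\ell(\theta_0;x))\,p(x)}{Z},\qquad Z=\mathbb E_p[\varphi(\ell(\theta_0;X))],\tag{1}$$

with weights such as $\varphi(x)=x^\gamma+c$ for $\gamma\in\{1/2,1,2\}$. Its convergence theorem assumes exact samples from $q$, while its implementation uses approximate guidance. The authors list the resulting error as a limitation. That error can remove the rare inputs almost entirely, as we show in Section 5.1. Moreover, the noise term in their bound is at least $(1-\beta)^{-2}$ for every $q$. The question behind the method therefore remains:

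*When can a generative model produce rare, high-loss inputs faster than waiting for them, and by how much?*

We answer it for bounded black-box Lipschitz losses, which include clipped losses of Lipschitz neural networks. The data law needs only a finite second moment and a small amount of Gaussian smoothing. Our upper bounds assume an inverse-polynomial $L^2$ score error. The notation $\widetilde O$ hides a polynomial in the dimension $d$ and in logarithms of the parameters. Our contributions are the following.

- **Stratification from scores (Theorem 1).** With $\widetilde O(k)$ score evaluations, we split $p$ into $\widetilde O(k)$ local pieces of known weight and one remainder. The remainder's weight is controlled by the mass that the best $k$-point codebooks leave uncovered. Each piece can be sampled at cost $\widetilde O(1)$, however small its weight.
- **The cost of loss-guided generation (Theorem 2).** This is our main result. Drawing $n$ samples from (1) costs $\widetilde O(n+S_{2\gamma}(Z/n))$, where $S_{2\gamma}$ is the quantization number in Definition 1. A lower bound matching up to the hidden factors holds for every data law and every admissible loss individually.
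- **Risk-averse training from one generated distribution (Theorem 3).** We convert CVaR at tail level $1-\beta$ into CVaR at a tail level set by a covering number of $p$. The conversion is valid for all bounded Lipschitz losses at once, so it does not require high-loss inputs to remain high-loss during fine-tuning. The lower bound involves the same covering number at a larger radius.

## 2 Related Work

**Training-free guidance.** The guidance in RAMIS evaluates the weight at the posterior mean (Chung et al., 2023; Kim et al., 2025b). Dandapanthula and Boffi (2026) analyze the bias of related plug-in rules. Sequential Monte Carlo corrections become exact as the number of particles grows (Wu et al., 2023) and have been applied to rare events (Subedi et al., 2026). Tilting a diffusion model is hard in the worst case (Gupta et al., 2024). With exact scores, Moitra et al. (2026) give efficient algorithms for linear and low-rank positive-definite quadratic rewards. Dimension-free bounds are known for Lipschitz exponential tilts of a Gaussian (arXiv:2612.35381). We know of no earlier characterization of the cost for each data law.

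**Risk-averse optimization.** With independent samples from $p$, convex CVaR minimization has complexity of order $1/((1-\beta)\epsilon^2)$, up to logarithms (Levy et al., 2020). Existing improvements reweight a finite dataset (Curi et al., 2020; Carmon and Hausler, 2022) or use structural assumptions on the tails (Deo and Murthy, 2023).

**Quantization and Monte Carlo methods.** For a known law, quantization is a classical tool for stratified sampling (Corlay and Pagès, 2015) and is closely tied to the complexity of Lipschitz integration (Creutzig et al., 2009). The latter work and minimax adaptive rejection sampling (Achddou et al., 2019) are the closest antecedents of our cost formula. Our lower bounds use Bakhvalov's (1959) method of disjoint bumps and a standard randomly shifted grid. The new difficulty is that $p$ is unknown, and its relevant parts may be too rare to find by sampling.

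**Ingredients of the algorithm.** Geometric error reduction by repeatedly sampling a residual goes back to Halton (1962). Removing a set of points from a diffusion model appears in safe denoisers (M. Kim et al., 2025). Likelihood computation from scores is due to Song et al. (2021), and high-accuracy reverse samplers were developed by Wainwright (2025) and Chen et al. (2026), among others. We prove the versions of these last two tools that we need in Appendix B.

## 3 Preliminaries and Problem Formulation

### 3.1 Score-Based Generative Models and Loss-Guided Sampling

Let $\mathcal N_t$ be the density of $N(0,tI_d)$, and let $p_t=p*\mathcal N_t$. The variance-preserving convention differs from this one by a rescaling. We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so that TV distance is half this norm.

**Assumption 1.** We have $p=\mu*\mathcal N_{t_*}$ with $\mathbb E_\mu\|X\|^2\le R^2$, for known $t_*\in(0,1]$ and $R\ge1$. The score network $\hat{\mathbf s}_t$ satisfies

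$$(t_*+t)\,\mathbb E_{p_t}\|\hat{\mathbf s}_t-\nabla\log p_t\|^2\le\varepsilon_{\rm sc}^2\qquad\text{for all }t\ge0.$$

Here $t_*$ is the usual early-stopping variance. It enters our costs only through $\log(1/t_*)$.

Fix $\gamma>0$ and $c\in[0,1]$, and let $\varphi(x)=x^\gamma+c$. We call $\ell_0=\ell(\theta_0;\cdot)$ **admissible** if it takes values in $[0,1]$, $\sqrt{\ell_0}$ is 1-Lipschitz, and $Z\ge z_0$ for a known $z_0\in(0,1]$. Other known Lipschitz constants are handled by rescaling $x$.

A **loss evaluation** at $x$ reveals the loss on an arbitrarily small neighborhood of $x$, including any derivatives. Our sampler uses only values. The **cost** of a sampler is the number of score evaluations, plus the number of loss evaluations, plus the number of points returned.

### 3.2 Conditional Value-at-Risk and Quantization Numbers

Write $\tau=1-\beta$. For $h:\mathbb R^d\to[0,1]$, CVaR has the standard representations (Rockafellar and Uryasev, 2000)

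$$\mathrm{CVaR}^p_{1-\tau}(h)=\min_\alpha\Big\{\alpha+\frac1\tau\mathbb E_p(h-\alpha)^+\Big\}=\frac1\tau\int_0^1\min\{\tau,\,p(h>t)\}\,dt.\tag{2}$$

**Definition 1.** The mass left uncovered by $k$ balls of radius $r$ is

$$u_k(r)=\inf_{|\mathcal C|\le k}p\big(\mathrm{dist}(X,\mathcal C)>r\big).$$

The covering number and the quantization number of $p$ are, respectively,

$$S(\tau,r)=\min\{k\ge1:u_k(r)\le k\tau\},\qquad S_a(z)=\min\Big\{k\ge1:\sup_{0<r\le1}r^au_k(r)\le kz\Big\}.$$

Both defining inequalities persist as $k$ increases. We always have $S(\tau,r)\le\lceil1/\tau\rceil$ and $S_a(z)\le\lceil1/z\rceil$. These extreme values correspond to unguided sampling.

## 4 Loss-Guided Generation and Risk-Averse Training via Stratification

### 4.1 Algorithm

**Definition 2.** An **$(r,\eta)$-stratification** of $p$ consists of weights $\pi_0,\dots,\pi_I\ge0$ summing to one, centers $z_1,\dots,z_I$, and probability laws $P_0,\dots,P_I$ such that

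$$\Big\|p-\sum_{i\ge0}\pi_iP_i\Big\|_1\le\eta,\qquad\sum_{i\ge1}\pi_iP_i(\|x-z_i\|>r)\le\eta.\tag{3}$$

We build one by maintaining an explicit Gaussian mixture $A_j$ that lies essentially below the noised density $p_{\sigma_j^2}$. The difference between them can be evaluated from scores, so it can be sampled by reverse diffusion. Samples from it show where it still concentrates. We add slightly less than their kernel density estimate to $A_j$, raise the noise level, and repeat. Common regions lose mass geometrically, which exposes the rare ones.

For inputs $(a,k,r,\eta)$, let $W=2dRk/(t_*r\eta)$. Let $\xi=W^{-C_0}$ for a large constant $C_0=C_0(a)$, and set

$$H=\lceil4d+48\log(1/\xi)\rceil,\qquad\Lambda=40H,\qquad\delta=\Lambda^{-a}/10,$$

$$N_0=\lceil H/\delta^2\rceil,\qquad N_1=\lceil kH/\delta\rceil,\qquad N=\lceil N_0N_1/\delta\rceil.$$

Let $J$ be the least integer with $\Lambda^{-aJ}\le\eta$, and let $\sigma_j=\Lambda^{j-J}r/(3\sqrt H)$. Given $A_j$, a **remainder draw** runs the reverse diffusion through the functions $p_{\sigma_j^2+t}-A_j*\mathcal N_t$, from $t=\xi^{-2}$ down to $t=\sigma_j^2$. Appendix B implements this.

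**Algorithm 1 (stratification).** Start with $A_0=0$ and write $m_j=1-\int A_j$. For $j=0,\dots,J-1$:

1. Make $N_1$ remainder draws, called *pilots*, and $N$ further remainder draws $y_1,\dots,y_N$.
2. Place a ball of radius $6\sigma_j\sqrt H$ around each pilot. Form disjoint *cells* by removing all earlier balls from each ball. Keep $y_i$ if it lies in a cell containing at least $N_0$ of $y_1,\dots,y_N$.
3. Set
$$A_{j+1}=A_j*\mathcal N_{\sigma_{j+1}^2-\sigma_j^2}+\frac{(1-\delta)m_j}{N}\sum_{i\text{ kept}}\mathcal N_{\sigma_{j+1}^2-2\sigma_j^2}(\cdot-y_i).$$

Return $\pi_0=m_J$, together with the weights $\pi_i$ and centers $z_i$ of the components of $A_J*\mathcal N_{\sigma_J^2}$. To sample $P_i$, draw from the $i$th component, or make a stage-$J$ remainder draw if $i=0$. Then denoise by the reverse diffusion from $p_{2\sigma_J^2}$ to $p$.

The next algorithm treats each dyadic range of losses separately and omits the pieces that cannot reach that range. Its tolerance and trial budget are fixed in Appendix A.2.

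**Algorithm 2 (loss-guided generation).** Let $a=2\gamma$, $f=\sqrt{\ell_0}$ and $r_j=2^{-j}$. Let $L\ge1$ be the least integer with $r_L^a\le z_0$. Define

$$w_j=f^a\mathbf 1\{r_{j+1}<f\le r_j\},\quad b_j=r_j^a\quad(0\le j<L),$$

$$w_L=f^a\mathbf 1\{f\le r_L\}+c,\quad b_L=z_0+c.$$

For $k=n,2n,4n,\dots$, up to the first $k\ge n/z_0$:

1. For each $j<L$, run Algorithm 1 with radius $r_j/8$, and let $Q_j=\pi_0P_0+\sum_{i:f(z_i)\ge3r_j/8}\pi_iP_i$. Let $Q_L$ be the full mixture from the run with $j=0$.
2. Perform $\widetilde O(k)$ trials. In each, choose $j$ with probability proportional to $b_j\|Q_j\|_1$, draw $x\sim Q_j/\|Q_j\|_1$, and accept with probability $w_j(x)/b_j$.
3. If at least $n$ trials are accepted, return the first $n$ accepted points.

If every round fails, return arbitrary points.

For CVaR, a local piece needs no more weight than the tail itself. This suggests capping the weights.

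**Algorithm 3 (tail-preserving distribution).** Run Algorithm 1 with radius $\epsilon/4$ for $k=1,2,4,\dots$, until $\pi_0\le\widetilde O(k\tau)$. The exact threshold is given in Appendix A.3. Set $\tilde\pi_0=\pi_0$, $\tilde\pi_i=\min\{\pi_i,\tau\}$ for $i\ge1$, and $M=\sum_i\tilde\pi_i$. Return

$$\tilde q=\frac1M\sum_i\tilde\pi_iP_i,\qquad\tilde\tau=\frac\tau M.$$

### 4.2 Theoretical Analysis

Assumption 1 holds throughout, and $\eta\in(0,1/4]$. In each statement $\Gamma=(d+\log W)^C$, where $W$ is given in the statement and $C$ depends only on $a$ or $\gamma$.

**Theorem 1 (stratification).** Let $a>0$, $k\ge1$, $r\in(0,1]$ and $W=2dRk/(t_*r\eta)$. Suppose $\varepsilon_{\rm sc}\le W^{-C}$. Algorithm 1 makes at most $\Gamma k$ score evaluations and returns at most $\Gamma k$ centers. A draw from any $P_i$ takes at most $\Gamma$ score evaluations. With probability at least $1-\eta$, the output is an $(r,\eta)$-stratification and

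$$\pi_0\le\eta+\Gamma\sup_{0<s\le r}(s/r)^a\,u_k(s).\tag{4}$$

**Theorem 2 (cost of loss-guided generation).** Let $n\ge1$ and $W=2dRn/(t_*z_0\eta)$.

(a) Suppose $\varepsilon_{\rm sc}\le W^{-C}$. For every admissible loss, the output of Algorithm 2 is within TV distance $\eta$ of $q^{\otimes n}$. Its expected cost is at most

$$\Gamma\,\big(n+S_{2\gamma}(Z/n)\big).$$

(b) Fix $p$. Consider any randomized algorithm, which may depend arbitrarily on $p$, whose output is within TV distance $1/4$ of $q^{\otimes n}$ for all admissible losses. On **every** admissible loss, its expected cost is at least

$$\frac{n+S_{2\gamma}(Z/n)}{C\,d^{3\gamma}}.$$

**Remark 1.** Algorithm 2 is given neither $Z$ nor $S_{2\gamma}$. Part (b) applies equally to gradient guidance, particle methods and retraining of the generator, since all of them access the loss through evaluations. Up to the stated factors, an accurate score network is as useful as complete knowledge of $p$.

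**Theorem 3 (one distribution for all tail risks).** Let $a>0$, $\tau\in(0,1)$, $\epsilon\in(0,1/4]$ and $W=2dR/(t_*\tau\epsilon\eta)$. Put

$$S^+=S(\tau,\epsilon\tau^{1/a}),\qquad S^-=S(\tau,96d^{3/2}\epsilon).$$

(a) Suppose $\varepsilon_{\rm sc}\le W^{-C}$. With probability at least $1-\eta$, Algorithm 3 uses at most $\Gamma S^+$ score evaluations, returns $\tilde\tau\in[1/(\Gamma S^+),1]$, and satisfies

$$\big|\mathrm{CVaR}^p_{1-\tau}(h)-\mathrm{CVaR}^{\tilde q}_{1-\tilde\tau}(h)\big|\le\epsilon\quad\text{for all 1-Lipschitz }h:\mathbb R^d\to[0,1].\tag{5}$$

Each draw from $\tilde q$ takes at most $\Gamma$ score evaluations.

(b) Every pair $(\tilde q,\tilde\tau)$ satisfying (5) has $\tilde\tau\le10/S^-$.

(c) Consider losses $\ell(\theta;x)\in[0,1]$ that are affine in $\theta\in[-1,1]$ and 1-Lipschitz in $x$. An algorithm with expected excess CVaR at most $\epsilon$ on all such losses needs at least $S^-/8-1$ loss evaluations in the worst case, even if it knows $p$.

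Part (a) needs no convexity. For convex models it gives the following rate for the stochastic subgradient method used by Meng and Gower (2023) and by RAMIS.

**Corollary 1.** Let $\Theta$ be a closed convex subset of a Euclidean unit ball. Let $\ell(\theta;x)\in[0,1]$ be 1-Lipschitz in $x$ and convex in $\theta$, with subgradients of norm at most one. On the event of Theorem 3(a), $K\ge1/\tilde\tau$ subgradient steps on samples from $\tilde q$ produce $\bar\theta$ with

$$\mathbb E\,\mathrm{CVaR}^p_\beta(\ell(\bar\theta;\cdot))-\min_{\theta\in\Theta}\mathrm{CVaR}^p_\beta(\ell(\theta;\cdot))\le2\epsilon+6\sqrt{\Gamma S^+/K}.$$

**Remark 2.** Recovering a rare component requires score accuracy polynomial in its mass. On $\mathbb R$, consider the two laws $(1-z)N(0,t_*)+zN(\pm1,t_*)$. Each has a score that differs from the score of $\mathcal N_{t_*+t}$ by $1/(t_*+t)$ times the posterior probability of the rare component. That probability has mean $z$. Hence the same network satisfies Assumption 1 for both laws, with $\varepsilon_{\rm sc}^2=z/t_*$.

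## 5 Examples

Let $\mathcal C$ be a codebook of size $k_0$, and let $D=\mathbb E_p\min\{1,\mathrm{dist}(X,\mathcal C)\}^{2\gamma}$. Markov's inequality gives

$$S_{2\gamma}(Z/n)\le\max\{k_0,\lceil nD/Z\rceil\}.\tag{6}$$

We apply this under the hypotheses of Theorem 2(a). For comparison, rejection sampling uses order $n/Z$ generations.

### 5.1 Density-Heterogeneous Gaussian Mixtures

Suppose $p$ has $k_0$ Gaussian components, with arbitrary weights and covariances at most $s^2I$. Then $D=O((s^2d)^\gamma)$. If $Z\ge s^{2\gamma}$, the cost is $\widetilde O(k_0+n)$, regardless of how rare the components are. By Gaussian concentration, $S^+\le k_0$ whenever $\epsilon\tau^{1/a}\ge s(\sqrt d+\sqrt{2\log(1/\tau)})$.

Posterior-mean guidance can fail on this family. Take

$$p=(1-z)N(0,z^2)+zN(1,z^2),\quad\sqrt{\ell_0(x)}=\min\{1,(x-\tfrac12)^+\},\quad\varphi(x)=\sqrt x+z.$$

Then $q(x>1/2)\to1/3$ as $z\to0$, and Algorithm 2 has cost $\widetilde O(n)$.

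Now run posterior-mean guidance in continuous time, with exact scores and exact initialization. The guidance vanishes until the posterior mean reaches $1/2$, so the process is unguided until then. The unguided posterior mean is a martingale ending at $X\sim p$. By Doob's inequality, it reaches $1/2$ with probability at most $2\mathbb EX^+\le4z$. The guided sampler therefore lands above $1/2$ with probability at most $4z$, at any guidance strength.

### 5.2 Compression

Let the pretrained model be a nearest-neighbor quantizer with codebook $\mathcal C$, so that $\ell_0=\min\{1,\mathrm{dist}(\cdot,\mathcal C)^2\}$. Then $D\le Z$. For every data law in Assumption 1, loss-guided generation costs $\widetilde O(|\mathcal C|+n)$. The size of the distortion enters only through $\log(1/z_0)$.

### 5.3 Low-Dimensional and Diffuse Data

Suppose the support of $\mu$ can be covered by $O(r^{-m})$ balls of radius $r$ for all $r\le1$. Suppose also that $Z\le1$, and take $r=(Z/n)^{1/(m+2\gamma)}$. If $t_*\le r^2$, then (6) gives cost

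$$\widetilde O\big(n+(n/Z)^{m/(m+2\gamma)}\big).$$

At the other extreme, let $p=N(0,I_d)$. Every unit ball has mass at most $0.7^d$. If $n/Z\le0.7^{-d}$, then $u_k(1)\ge1/2$ for all $k<n/(2Z)$, and so $S_{2\gamma}(Z/n)\ge n/(2Z)$. No black-box sampler then improves on the $n/Z$ loss evaluations of rejection sampling by more than a factor $O(d^{3\gamma})$.

## 6 Discussion, Limitations, and Future Directions

For black-box Lipschitz losses, the benefit of loss-guided generation is determined by the compressibility of the data. It is large for clustered or low-dimensional data and essentially absent for diffuse data.

Several limitations remain. The polynomial $\Gamma$ is large, and we report no experiments. The algorithm subtracts nearly equal densities, and we have not optimized the exponent in its score-accuracy requirement. The lower bounds do not cover algorithms that inspect the parameters of the task model.

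Theorem 3 is also less sharp than Theorem 2. Its two radii differ by a factor $96d^{3/2}\tau^{-1/a}$, where $a$ can be any fixed constant. We do not know whether $\tau^{-1/a}$ can be replaced by a power of $\log(1/\tau)$. We do not claim that the total cost in Corollary 1 has the optimal dependence on $\epsilon$.

## A Technical Results

In Appendices A.1 and B, the parameters are those of Algorithm 1, and $\varepsilon_{\rm sc}\le\xi$. A quantity is **negligible** if it is at most $W^{C'}\xi^{c'}$, where $C',c'>0$ may depend on $a$ but not on $C_0$. Implied constants follow the same convention. A negligible quantity stays negligible after taking a square root or multiplying by $(HW)^{O(1)}$. We choose $C_0$ last.

For a standard Gaussian vector $G$, Markov's inequality gives

$$\mathbb P(\|G\|^2>H)\le2^{d/2}e^{-H/4}\le e^{-H/8}\le\xi^2.\tag{7}$$

**Definition 3.** A randomized function $\hat h$ is an **evaluator** for an integrable $h\ge0$ if $\int\mathbb E\min\{h,|\hat h-h|\}\big/\int h$ is negligible. Equivalently, at a point drawn from $h/\int h$, its relative error is negligible outside an event of negligible probability.

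The next two lemmas are proved in Appendix B. Their bounds are uniform in the noise levels.

**Lemma 1.** For every $t\ge0$, the density $p_t$ has an evaluator that uses $H^{O(1)}$ score evaluations.

**Lemma 2.** Let $\nu$ be a finite nonzero measure with normalization $\bar\nu$. Let $0<t<t'$ with $\log(t'/t)=O(H)$. Suppose we have evaluators for $\nu*\mathcal N_v$, uniformly in $v\in[t,t']$. Then there is a randomized map $\Psi$, using $H^{O(1)}$ evaluator calls, with the following property. If $Y\sim\bar\nu*\mathcal N_t$ and $Y'=Y+\sqrt{t'-t}\,G$ with $G$ independent, then the laws of $(\Psi(Y'),Y')$ and $(Y,Y')$ are at negligible TV distance.

### A.1 Proof of Theorem 1

Let $\rho_j=p_{\sigma_j^2}-A_j$, so that $\int\rho_j=m_j$. Each stage removes at most a fraction $1-\delta$ of $m_j$. Also $\Lambda^J\le\Lambda\eta^{-1/a}$. Therefore

$$m_j\ge\delta^J\ge\Lambda^{-(a+1)J}\ge(HW)^{-O(1)}.\tag{8}$$

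We show that if $\|\rho_j^-\|_1\le j\xi$, then, outside an event of negligible conditional probability,

$$\|\rho_{j+1}^-\|_1\le(j+1)\xi,\qquad m_{j+1}\le5\delta m_j+u_k(\sigma_j).\tag{9}$$

The hypothesis holds at $j=0$. Fix $j$ and write $\sigma=\sigma_j$.

**Step 1: Sampling the remainder.** Let $h=\rho_j^+*\mathcal N_t$. Since $A_j\ge0$, we have $h\le p_{\sigma^2+t}$. Let $\hat p$ be the evaluator from Lemma 1, and put $\hat h=\hat p_{\sigma^2+t}-A_j*\mathcal N_t$. Then

$$\min\{h,|\hat h-h|\}\le\min\{p_{\sigma^2+t},|\hat p_{\sigma^2+t}-p_{\sigma^2+t}|\}+\rho_j^-*\mathcal N_t.$$

Since $\int h\ge m_j$, (8) shows that $\hat h$ is an evaluator for $h$.

The normalization of $\rho_j^+$ has second moment at most $(R^2+2d)/m_j$. Its convolution with $\mathcal N_{\xi^{-2}}$ is therefore at negligible TV distance from $\mathcal N_{\xi^{-2}}$. We start from this Gaussian and apply Lemma 2. The resulting remainder draw is at negligible TV distance from

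$$\nu_j=\frac{\rho_j^+*\mathcal N_{\sigma^2}}{\int\rho_j^+},\qquad\text{where}\quad m_j\nu_j\le\rho_j^+*\mathcal N_{\sigma^2}\le p_{2\sigma^2}.\tag{10}$$

At a negligible cost in probability, we treat all $N_1+N$ draws as exact independent samples from $\nu_j$.

**Step 2: The remainder stays nearly nonnegative.** Condition on the pilots. Let $b=6\sigma\sqrt H$ and $v=\sigma_{j+1}^2-2\sigma^2\ge(39H\sigma)^2$. For a cell $V$ with pilot $x_V$, define

$$B_V=\frac{1-\delta}N\sum_{i\text{ kept},\ y_i\in V}\mathcal N_v(\cdot-y_i),\qquad E_V=(\nu_j\mathbf 1_V)*\mathcal N_v.$$

By (10) and the disjointness of the cells,

$$\rho_{j+1}\ge m_j\sum_V(E_V-B_V)-\rho_j^-*\mathcal N_{\sigma^2+v}.\tag{11}$$

Fix $y$ with $\|y-x_V\|\le2\sqrt{vH}$. For every $x\in V$,

$$\Big|\log\frac{\mathcal N_v(y-x)}{\mathcal N_v(y-x_V)}\Big|\le\frac{2b\sqrt{vH}+b^2/2}{v}<\log2.$$

Thus the independent variables

$$\frac{\mathbf 1\{y_i\in V\}\,\mathcal N_v(y-y_i)}{2\mathcal N_v(y-x_V)}$$

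lie in $[0,1]$ and have mean at least $\nu_j(V)/4$. There are two cases.

- If $N\nu_j(V)\ge N_0/2$, the event $B_V(y)>E_V(y)$ requires their sum to exceed $1+\delta$ times its mean. By Chernoff's bound, this has probability at most $e^{-\delta^2N_0/24}\le\xi^2$.
- If $N\nu_j(V)<N_0/2$, the cell receives at least $N_0$ points with probability at most $e^{-N_0/6}\le\xi^2$. Otherwise $B_V=0$.

At such points $y$ we also have $B_V(y)\le2\mathcal N_v(y-x_V)$. They therefore contribute at most $2\xi^2$ to $\mathbb E\|(B_V-E_V)^+\|_1$.

Every other $y$ is at distance more than $\sqrt{vH}$ from all of $V$. By (7), these points contribute at most $\xi^2$, summed over all cells. Hence

$$\mathbb E\sum_V\|(B_V-E_V)^+\|_1\le3N_1\xi^2.$$

The sum exceeds $\xi$ with probability at most $3N_1\xi$, which is negligible. With (11), this proves the first part of (9).

**Step 3: The remainder shrinks.** Choose $k$ points whose balls of radius $\sigma$ cover all but $u_k(\sigma)+\xi$ of $p$. Enlarge these balls to radius $b/2\ge\sigma+\sigma\sqrt{2H}$. By (7) and (10), their union misses $\nu_j$-mass at most $(u_k(\sigma)+2\xi)/m_j$.

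Except with probability $ke^{-H}$, each enlarged ball of $\nu_j$-mass at least $\delta/k$ contains a pilot. Any such ball is then covered by the cells. The cells therefore miss $\nu_j$-mass at most $\delta+(u_k(\sigma)+2\xi)/m_j$.

By Hoeffding's inequality, the fraction of the $y_i$ outside the cells exceeds this bound by more than $\delta$ with probability at most $e^{-2H}$. Cells with fewer than $N_0$ points contain at most $N_0N_1\le\delta N$ points in total. Including the factor $1-\delta$ in the update, we get

$$m_{j+1}\le4\delta m_j+u_k(\sigma)+2\xi.$$

By (8), $2\xi\le\delta m_j$ when $C_0$ is large. This proves (9).

**Step 4: Conclusion.** Since $J=O(H)$, (9) holds at all stages outside an event of negligible probability. Using $5\delta=\Lambda^{-a}/2$, we obtain

$$m_J\le\Lambda^{-aJ}+\sum_{j<J}2^{-(J-1-j)}\Big(\frac{3\Lambda\sqrt H\,\sigma_j}{r}\Big)^au_k(\sigma_j).$$

This gives (4).

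Before denoising, the output mixture is $A_J*\mathcal N_{\sigma_J^2}$ plus $m_J$ times the law of a remainder draw. Step 1 also applies at $j=J$, and

$$\|m_J\nu_J-\rho_J*\mathcal N_{\sigma_J^2}\|_1\le2J\xi.$$

So the mixture is at negligible distance from $p_{2\sigma_J^2}$.

For denoising, apply Lemma 2 with $\nu=\mu$, $t=t_*$ and $t'=t_*+2\sigma_J^2$. The result is at negligible distance from $p$. Moreover, by the joint guarantee of that lemma and (7), denoising moves a draw from the mixture by at most $\sigma_J\sqrt{2H}$, outside a negligible event.

Each Gaussian component has variance at most $2\sigma_J^2$. Its draws are thus within $\sigma_J\sqrt{2H}$ of its center, except with probability $\xi^2$. Since $2\sigma_J\sqrt{2H}<r$, both left sides in (3) are negligible.

Choose $C_0$ so that these errors and the total failure probability are at most $\eta$. The cost bounds follow from $J(N_1+N)=kH^{O(1)}$ and $H\le C(d+\log W)$. ∎

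### A.2 Proof of Theorem 2

**Part (a).** Run Algorithm 1 with tolerance $\eta'=W^{-C_1}$, for a large $C_1=C_1(\gamma)$. There are $O(\log^2W)$ possible calls, and each has size parameter $W^{O(1)}$. Let $\Gamma_0$ be a common bound on their factors $\Gamma$. For the analysis, generate all stratifications in advance. They all satisfy Theorem 1 except with probability $O(\eta'\log^2W)$. Condition on such a realization.

*Correctness.* We have $0\le w_j\le b_j\le2$ and $\sum_jw_j=\varphi(\ell_0)$. Let $M=\sum_jb_j\|Q_j\|_1$. One trial produces an accepted point with sub-probability law $M^{-1}\sum_jw_jQ_j$.

Let $j<L$. A point within $r_j/8$ of an omitted center has $f<r_j/2$, so $w_j$ vanishes there. Thus (3) gives $\|w_j(Q_j-p)\|_1\le2\eta'$. The same bound holds for $j=L$. Consequently

$$\Big\|\sum_jw_jQ_j-Zq\Big\|_1\le2(L+1)\eta'.$$

In every round, the law of an accepted point is therefore within TV distance $2(L+1)\eta'/z_0$ of $q$. The acceptance probability is at least $Z/(2M)$. Given which trials are accepted, the accepted points of a round are independent with that law. The stopping rule thus introduces no bias.

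*Cost.* A point within $r_j/8$ of a retained center has $f\ge r_j/4$. By (3) and Markov's inequality,

$$\|Q_j\|_1\le\pi_0+p(f\ge r_j/4)+2\eta'\le\pi_0+4^aZ/r_j^a+2\eta'.$$

Let $k\ge k^*:=\max\{n,S_a(Z/n)\}$. Then (4) gives $r_j^a\pi_0\le\eta'+8^a\Gamma_0kZ/n$. Since $b_L\le2Z$ and $\eta'\le Z$,

$$M\le\Gamma_1kZ/n,\qquad\Gamma_1=7\cdot8^aL\Gamma_0.$$

Use $\lceil16\Gamma_1k\log(1/\eta')\rceil$ trials in the round with parameter $k$. For $k\ge k^*$, the expected number of acceptances is at least $8n\log(1/\eta')$. By Chernoff's bound, the round fails with probability at most $\eta'$.

The schedule contains such a round because $k^*\le\lceil n/z_0\rceil$. So, except with probability $O(\eta'\log^2W)$, the algorithm succeeds at some $k<2k^*$ and costs $\widetilde O(k^*)$. Its cost never exceeds $\widetilde O(n/z_0)$. For large $C_1$, the expected cost is $\widetilde O(k^*)$ and the total TV error is at most $\eta$. ∎

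The lower bounds rest on one geometric fact.

**Lemma 3.** If $u=u_k(r)>0$, there are $\lfloor k/4\rfloor$ sets, each of $p$-mass at least $u/k$, at pairwise distances at least $r/(8d^{3/2})$.

*Proof.* Call $x$ *heavy* if the closed ball of radius $r/4$ around it has mass at least $u/k$, and *light* otherwise. Greedily select heavy points at pairwise distances greater than $r$. If we find $k$ of them, their balls prove the lemma. Otherwise fewer than $k$ balls of radius $r$ cover all heavy points. The light points then have mass at least $u$.

Take a uniformly shifted grid of cubes with side $s=r/(4\sqrt d)$. A fixed point lies within $s/(4d)$ of the boundary of its cube with probability at most $1/2$. So for some shift, the set $E$ of light points at least this far from the boundary has mass at least $u/2$. A cube meeting $E$ has diameter $r/4$ and contains a light point, so its mass is less than $u/k$.

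Go through the intersections of $E$ with the cubes, closing a group whenever its mass reaches $u/k$. Each closed group has mass less than $2u/k$, and at most $u/k$ is left over. The number of closed groups is thus at least $k/4-1/2$, and hence at least $\lfloor k/4\rfloor$. Points of $E$ in different cubes are at distance at least $s/(2d)=r/(8d^{3/2})$. ∎

**Part (b).** Fix an admissible loss $\ell_0=f^2$, and let $T\ge n$ be the expected cost on it. Put $k=S_a(Z/n)-1$ with $a=2\gamma$. We may assume $k\ge1$. Some $r\le1$ then satisfies $r^au_k(r)>kZ/n$.

Let $h=r/(24d^{3/2})$. Merge the sets of Lemma 3 in groups of $g=\lceil(24d^{3/2})^a\rceil$. This gives $m=\lfloor k/(4g)\rfloor$ sets $E_i$ with $h^ap(E_i)\ge Z/n$. Their closed $h$-neighborhoods $U_i$ are disjoint. Define

$$\psi_i=(h-\mathrm{dist}(\cdot,E_i))^+,\qquad\ell_i=\max\{f,\psi_i\}^2.\tag{12}$$

Each $\ell_i$ is admissible and equals $\ell_0$ on the open complement of $U_i$. The integral of $\varphi(\ell_i)$ against $p$ is at least $Z/n$ on $U_i$ and at most $Z$ elsewhere. Its tilted law thus gives $U_i$ probability at least $1/(n+1)$. So $n$ exact samples hit $U_i$ with probability at least $1/2$.

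It follows that on $\ell_i$, the algorithm evaluates or returns a point of $U_i$ with probability at least $1/4$. Its runs on $\ell_i$ and $\ell_0$ coincide until this first happens, so the same holds on $\ell_0$. Summing over the disjoint sets gives $T\ge m/4$. Hence

$$S_a(Z/n)=k+1\le4g(m+1)\le20gT.$$

Since $g=O(d^{3\gamma})$ and $n\le T$, the claim follows. ∎

### A.3 Proof of Theorem 3

**Part (a).** Use radius $r=\epsilon/4$ and tolerance $\eta'=\tau\epsilon\eta/8$. Let $\Gamma_0\ge1$ bound the factor in Theorem 1 for all $k\le2/\tau$. Stop when

$$\pi_0\le(4^a+1)\Gamma_0k\tau.$$

This always happens by the first $k\ge1/\tau$. With probability at least $1-\eta$, every call satisfies Theorem 1. Assume this event.

Suppose $k\ge S^+$. For $s\ge\epsilon\tau^{1/a}$ we have $u_k(s)\le k\tau$. For smaller $s$ we have $(s/r)^a\le4^a\tau$. By (4), the stopping condition holds. So the algorithm stops at some $k<2S^+$, with $M\le(4^a+2)\Gamma_0k\tau$. Also $M\ge\tau$, because either some weight is capped or $M=1$. This proves the bounds on the cost and on $\tilde\tau$.

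Let $Q=M\tilde q$. By (2),

$$\mathrm{CVaR}^{\tilde q}_{1-\tilde\tau}(h)=\frac1\tau\int_0^1\min\{\tau,Q(h>t)\}\,dt.$$

Since $Q(h>t)\le p(h>t)+\eta'$, this exceeds $\mathrm{CVaR}^p_{1-\tau}(h)$ by at most $\eta'/\tau$.

For the other direction, fix $t$ and use (3).

- If some capped piece has $h(z_i)>t-r$, that piece alone gives $Q(h>t-2r)\ge\tau-\eta'$.
- Otherwise the capped pieces, with their original weights, put mass at most $\eta'$ on $\{h>t\}$. Then $Q(h>t)\ge p(h>t)-2\eta'$.

In both cases,

$$\min\{\tau,p(h>t)\}\le\min\{\tau,Q(h>t-2r)\}+2\eta'.$$

Integrating bounds the difference of the two CVaR values by $2r+2\eta'/\tau\le\epsilon$.

**Part (b).** Apply Lemma 3 with $k=S^--1$ and radius $96d^{3/2}\epsilon$. It gives $m=\lfloor k/4\rfloor\ge S^-/4-1$ sets $E_i$ of mass at least $\tau$. Parts (b) and (c) are immediate if $m=0$, so assume $m\ge1$.

Define $\psi_i$ as in (12) with height $4\epsilon$. The neighborhoods $U_i$ are disjoint, and $\mathrm{CVaR}^p_{1-\tau}(\psi_i)=4\epsilon$. Then (5) implies

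$$3\epsilon\le\mathrm{CVaR}^{\tilde q}_{1-\tilde\tau}(\psi_i)\le4\epsilon\,\tilde q(U_i)/\tilde\tau.$$

Summing over $i$ gives $m\le4/(3\tilde\tau)$. Therefore $S^-\le4(m+1)\le10/\tilde\tau$.

**Part (c).** Choose $i$ and a sign $\varsigma$ independently and uniformly. Let $\ell(\theta;x)=(1+\varsigma\theta)\psi_i(x)/2$. The excess CVaR of $\theta$ is $2\epsilon(1+\varsigma\theta)$.

An algorithm with at most $T$ evaluations, run on the zero loss, avoids $U_i$ with probability at least $1-T/m$. On that event it behaves identically on $\ell$, and its output is independent of $\varsigma$. Its expected excess is therefore at least $2\epsilon(1-T/m)$. This is at most $\epsilon$ only if $T\ge m/2$. ∎

### A.4 Proof of Corollary 1

Apply the stochastic subgradient method to

$$F(\theta,\alpha)=\alpha+\tilde\tau^{-1}\mathbb E_{\tilde q}(\ell(\theta;X)-\alpha)^+.$$

Start at $\theta_0\in\Theta$ and $\alpha_0=0$. Use the step size $\lambda=\sqrt{\tilde\tau/K}$, and project only $\theta$. With $I_j=\mathbf 1\{\ell(\theta_j;X_j)>\alpha_j\}$, the threshold update is

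$$\alpha_{j+1}=\alpha_j+\lambda(I_j/\tilde\tau-1).$$

The threshold increases only when it is below one, and then by at most $\lambda/\tilde\tau\le1$. So $\alpha_K\le2$. Telescoping gives $\sum_{j<K}I_j/\tilde\tau\le K+2/\lambda\le3K$.

The $j$th stochastic subgradient has squared norm at most $1+2I_j/\tilde\tau^2$. These squared norms thus sum to at most $7K/\tilde\tau$. The function $F$ has a minimizer with $\alpha\in[0,1]$, at squared distance at most 5 from the starting point. The standard subgradient inequality bounds the expected excess of the averaged iterate by

$$\frac5{2\lambda K}+\frac{7\lambda}{2\tilde\tau}=\frac6{\sqrt{K\tilde\tau}}.$$

Applying (2), and then (5) twice, completes the proof. ∎

## B Implementation from Score Evaluations

### B.1 Density Evaluation: Proof of Lemma 1

**Reduction to an integral.** Given $Y\sim p_t$, draw an independent standard Gaussian $G$. Set $Y_u=Y+uG$ and $v_u^2=t_*+t+u^2$, so that $Y_u\sim\mu*\mathcal N_{v_u^2}$. Let $F(u)=\log p_{t+u^2}(Y_u)$. The heat equation gives

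$$F'(u)=\langle\mathbf s,G\rangle+u\,(\operatorname{div}\mathbf s+\|\mathbf s\|^2),\tag{13}$$

where $\mathbf s$ is the exact score of $p_{t+u^2}$, evaluated at $Y_u$.

At $U=1/\xi$, the TV distance between $p_{t+U^2}$ and $\mathcal N_{v_U^2}$ is at most $R\xi$. So the Gaussian density is an evaluator for $p_{t+U^2}$. We return $\mathcal N_{v_U^2}(Y_U)e^{-\hat I}$, where $\hat I$ estimates $\int_0^UF'$. It remains to make the error of $\hat I$ negligible, outside a negligible event.

**Analyticity.** Partition $[0,U]$ into intervals of length $v_u/(10^4H^2)$, where $u$ is the left endpoint. The last interval may be shorter. The quantity $\sqrt{t_*}+u$ grows by a factor $1+\Omega(H^{-2})$ across each full interval, so there are $O(H^3)$ intervals.

Fix one, with left endpoint $u_0$. Write $y=Y_{u_0}=X+vV$, where $v=v_{u_0}$, $X\sim\mu$, and $V$ is standard Gaussian. Since $\mathbb Ee^{\|V\|^2/4}=2^{d/2}$, outside a negligible event we have

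$$\mathbb E[e^{\|V\|^2/4}\mid y]\le e^H,\qquad\|G\|^2\le H.$$

By Bayes' rule,

$$\frac{(\mu*\mathcal N_{v^2/(1+\omega)})(y+v\zeta)}{(\mu*\mathcal N_{v^2})(y)}=(1+\omega)^{d/2}\,\mathbb E\Big[e^{-\frac\omega2\|V\|^2-(1+\omega)(V^\top\zeta+\frac12\zeta^\top\zeta)}\,\Big|\,y\Big].$$

Let $\omega$ and $\zeta$ be complex, with $|\omega|,\|\zeta\|\le1/(100H)$. The exponent has modulus at most $(1+\|V\|^2)/(50H)$. By Jensen's inequality and $|e^w-1|\le e^{|w|}-1$, the expectation is within $e^{0.1}-1$ of one. The prefactor is within $0.01$ of one. The logarithm of the ratio is therefore holomorphic and bounded by one on this domain.

Cauchy's estimates now give two facts.

1. Along the interval, the spatial directional derivatives of the log-density of order $i\le3$ are $O((H/v)^i)$. This holds within distance $v\sqrt\xi$ of $Y_u$.
2. The function $F-F(u_0)$ is holomorphic and bounded by one on the disc $|u-u_0|\le v/(10^3H^2)$. Comparing $F'$ with its Taylor polynomial shows that $H$-point Gauss–Legendre quadrature on the interval has error $O(2^{-H})$.

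**Score errors.** At each quadrature node, estimate (13) using the network. Compute the divergence by coordinate differences with step $v\sqrt\xi$.

Each query point has law $p_{t+u^2}$, or a translate of it at TV distance at most $\sqrt\xi$. By Assumption 1 and Markov's inequality, the score error at a query is at most $\xi^{3/4}/v$, except with probability $2\sqrt\xi$. By the first fact, the divergence then has error $O(dH^3\xi^{1/4})/v^2$. Since $u\le2v$, the error in (13) is at most $H^{O(1)}\xi^{1/4}/v$.

The quadrature weights are positive and sum to the length of the interval. Summing the errors and failure probabilities over all $H^{O(1)}$ queries proves the lemma. ∎

### B.2 Reverse Diffusion: Proof of Lemma 2

**One reverse step.** Split $[t,t']$ geometrically into $O(H^3)$ steps from $v$ to $(1+\kappa)v$, with $\kappa\le1/(16H^2)$. Let $h=\bar\nu*\mathcal N_v$ and $h'=\bar\nu*\mathcal N_{(1+\kappa)v}$. The exact reverse kernel from $y'$ has density

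$$\mathcal N_{\kappa v}(y-y')\,L(y,y'),\qquad L(y,y')=h(y)/h'(y').$$

The ratio $L$ does not depend on the normalization of $\nu$.

Propose $y\sim N(y',\kappa vI)$. Let $\hat L$ be the ratio of fresh evaluator calls, clipped to $[0,4]$, with $\hat L=0$ if the denominator is not positive. Accept with probability $\hat L/4$. After $H$ rejections, return $y'$.

**Clipping is rare.** Under the forward law, write $Y=X+\sqrt vV$ and $Y'=Y+\sqrt{\kappa v}\,G$. Let

$$D=\mathcal N_{(1+\kappa)v}(Y'-X)\big/\mathcal N_v(Y-X).$$

Then $\mathbb E[D\mid Y,Y']=1/L$. If $\|V\|^2\le H$ and $\|G\|^2\le H$, then

$$\log D\ge-d\kappa/2-\sqrt\kappa H-\kappa H/2\ge-1/2.$$

So $\mathbb P(D<1/2)\le2\xi^2$ by (7). When $L>4$, Markov's inequality gives $\mathbb P(D<1/2\mid Y,Y')\ge1/2$. Hence $\mathbb P(L>4)\le4\xi^2$.

**Error of the step.** Define

$$e(y')=\int\mathcal N_{\kappa v}(y-y')\,\mathbb E|\hat L-L|\,dy.$$

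We use the bound

$$|\hat L-L|\le|\hat L-\min\{L,4\}|+L\mathbf 1\{L>4\}.$$

The second term contributes $\mathbb P(L>4)$ to $\mathbb Ee(Y')$.

For the first term, a proposal from $Y'\sim h'$ has law $\bar\nu*\mathcal N_{(1+2\kappa)v}$. We have $\mathcal N_{(1+2\kappa)v}(x)\le2\mathcal N_v(x)$ whenever $\|x\|^2\le(1+2\kappa)vH$. So the law of the proposal is at most $2h$ plus a measure of mass $\xi^2$. Both evaluator calls therefore have negligible relative error outside a negligible event. The first term is also bounded by 4, so $\mathbb Ee(Y')$ is negligible.

If $e(y')\le1/2$, each proposal is accepted with probability at least $1/8$. All $H$ proposals fail with probability at most $e^{-H/8}$, and an accepted point is within TV distance $e(y')$ of the exact kernel. Thus each step has negligible expected TV error under the exact marginal. Coupling the implemented chain with the exact reverse chain, one step at a time, proves the lemma. ∎
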